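# The Worst-Case Loss of Few-Interval Dual-Threshold Scheduling of Bursty Traffic over Multi-State Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-optimal scheduling of a power-limited link calls for a channel threshold that changes with the queue length. Wang, Liu, Chen and Ephremides proposed a simpler rule, which cuts the queue lengths into a few intervals and uses one threshold on each. We ask how much this simplification can cost. We consider i.i.d. arrivals of at most $M$ packets per slot, i.i.d. multi-state fading, an unbounded buffer and at most one transmission per slot, and we allow a transmission probability at the threshold state. For a weighted sum of average delay and average power, we determine the worst-case relative loss of the best $L$-interval policy up to absolute constant factors, for all $L$ and $M$. For fixed $L$ the worst-case cost ratio is $\Theta(M^{1/(2L)})$, which is $\Theta(M^{1/4})$ for two intervals. Guaranteeing a relative loss of at most $\varepsilon\le1$ takes $\Theta(\varepsilon^{-1/2}\ln(2+M\sqrt\varepsilon))$ intervals. The upper bounds depend neither on the load nor on the channel. When delay and power are constrained separately, the product of the two loss factors that can be guaranteed is $\Theta(M^{1/L})$ for fixed $L$.

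## I. Introduction

A wireless transmitter saves power by waiting for a good channel, and pays for the wait in queueing delay. The longer its queue, the less selective it should be. A simple device, however, can store and tune only a few settings. It is therefore useful to know how finely a scheduler must distinguish queue lengths.

Earlier work on queue controllers with few settings falls into two categories. The first fixes a system and studies a limit. Berry and Gallager [2] used a two-part partition of the buffer to approach the delay-power tradeoff at large delays, and Vineeth and Mukherji [3] studied that regime for monotone policies. Two prices were shown to capture much of the benefit of dynamic pricing in large systems in [4], [5].

The second category seeks guarantees without taking a limit. For Poisson arrivals and polynomial power, a single well-chosen speed is close to optimal [6], [7]. Bergquist and Elmachtoub [8] proved constant-factor guarantees for one price with a cutoff, again for Poisson arrivals. The speed-scaling rule of Bansal, Chan and Pruhs [9] handles arbitrary arrivals, but it may use a different speed at every backlog. These works do not say how many settings bursty traffic requires.

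Wang, Liu, Chen and Ephremides [1] considered bursts of up to $M$ packets sent at a fixed rate over a multi-state channel, and showed that a dual-threshold policy is optimal. In their Section V-D they proposed to share one channel threshold across each of a few queue intervals, possibly with a transmission probability at the threshold. Their Algorithm 1 uses two intervals. They evaluated it numerically, and to our knowledge no performance bound is known for it.

In this paper, we determine the worst case of this proposal. Let $R(L,M)$ be the supremum of the ratio between the weighted delay-power cost of the best $L$-interval policy and the optimal cost. The supremum runs over all i.i.d. channels, all weights, and all stable i.i.d. traffic with bursts of at most $M$ packets. We prove that

$$
R(L,M)-1\asymp F(L,M):=\begin{cases}x^2,&x\le1,\\[2pt] \dfrac{e^{x}}{\min\{L,x\}},&x>1,\end{cases}
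\qquad x=\frac{\ln(2+M/L)}{2L}. \tag{1}
$$

Thus no fixed number of intervals gives a constant-factor guarantee for all bursty traffic, whereas order $\ln(2M)$ intervals do.

The main difficulty is the upper bound at general load. If bursts are rare, each one is drained alone, and the problem reduces to approximating a concave function on $[1,M]$ by $L$ lines. At higher load, bursts overlap, the queue can be far longer than $M$, and a small change of threshold can greatly change its distribution. We overcome this by proving that the optimal marginal cost of a packet is subadditive, which confines the approximation problem to $[1,M]$ at every load.

Several of our tools are classical. Writing the optimality equation with a convex conjugate follows George and Harrison [10], and fluid value functions were used to approximate optimal power control in [11]. The approximation of concave costs by geometrically spaced tangents is studied in [12]. Cutting a convex curve by arc length and angle is the planar form of Dudley's argument [13].

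Section II gives the model and Section III defines the policies. Section IV bounds the optimal cost. Section V proves (1) and its counterpart under separate constraints, and Section VI concludes. We write $y^+=\max\{y,0\}$, and $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants. Empty sums are zero.

## II. System Model

We use the model of [1]. The numbers $a[n]$ of packets arriving in successive slots are i.i.d. on $\{0,\dots,M\}$, with mean $\bar a\in(0,1)$. Put $\delta=1-\bar a$.

The channel states $h[n]\in\{1,\dots,W\}$ are i.i.d. and independent of the arrivals, with $\Pr\{h[n]=w\}=\eta_w$. Sending a packet in state $w$ takes power $P_w$, where $P_1>\dots>P_W>0$.

In slot $n$ the scheduler observes $h[n]$ and the backlog $t[n]=q[n-1]+a[n]$. It sends $s[n]\in\{0,1\}$ packets, leaving $q[n]=t[n]-s[n]\ge0$. In [1] the buffer is assumed large enough that no packet is lost, so we take it to be unbounded.

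For a weight $\beta>0$, a policy with average delay $D$ and average power $P$ has cost

$$J=\bar aD+\beta P .$$

As $\beta$ varies, minimizing $J$ gives the supporting lines of the delay-power tradeoff curve. A *system* consists of an arrival law, a channel and a weight.

## III. Interval-Based Scheduling Policy

### A. Probabilistic Scheduling

A policy transmits with probability $f_{k,w}$ when $t[n]=k\ge1$ and $h[n]=w$. Its *rate* at backlog $k$ is $r_k=\sum_w\eta_wf_{k,w}$, and $r_0=0$. The queue dynamics depend only on the rates.

A policy is *admissible* if it has a stationary distribution with finite mean, in which we evaluate it. If $\liminf_k r_k>\bar a$, the standard exponential drift argument gives a stationary distribution with all moments finite. In steady state, let $Q$, $A$ and $T=Q+A$ stand for $q[n-1]$, $a[n]$ and $t[n]$. Then $Q$ and $A$ are independent, and $\bar aD=\mathbb EQ$ by Little's law.

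The least weighted power that yields rate $r\in[0,1]$ is

$$c(r)=\min\Big\{\beta\sum_w\eta_wP_wf_w:\ \sum_w\eta_wf_w=r,\ 0\le f_w\le1\Big\}.$$

This function is convex, increasing and piecewise linear, with $c(0)=0$. The minimum is attained by a channel threshold: transmit in all states above it, in none below it, and with some probability at it. No randomization is needed when $r$ is a breakpoint of $c$ or an endpoint of $[0,1]$. We henceforth implement every rate in this way, so that $J=\mathbb EQ+\mathbb Ec(r_T)$.

**Definition 1.** An *$L$-interval policy* is one whose rates $r_1\le r_2\le\cdots$ take at most $L$ values. Let $J_L$ be the infimum of $J$ over admissible $L$-interval policies, and $J^*$ the infimum over all admissible policies. Let $R(L,M)=\sup J_L/J^*$, over all systems with at most $M$ arrivals per slot and any number of channel states.

Algorithm 1 of [1], with a probability allowed at each threshold, corresponds to $L=2$. Our lower bounds do not use the monotonicity of the rates, and they also cover deterministic thresholds.

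### B. Balance Equations

For a function $\varphi$ on the nonnegative integers with $\varphi(0)=0$, define

$$\mathcal B(\varphi)=\mathbb E\Big[\sum_{j=1}^{A-1}\varphi(j)+\delta\varphi(A)\Big].$$

This is a nonnegative combination of $\varphi(1),\dots,\varphi(M)$. Put

$$Q_{\min}=\frac{\mathbb E[A(A-1)]}{2\delta},\qquad D_{\min}=\frac{Q_{\min}}{\bar a},\qquad v=\delta(Q_{\min}+\bar a).$$

Then $v$ is the value of $\mathcal B$ at $\varphi(k)=k$.

**Lemma 1.** Every admissible policy satisfies $\mathbb Er_T=\bar a$ and

$$r_k\Pr\{T=k\}=\Pr\{Q<k\le Q+A\},\qquad k\ge1. \tag{2}$$

If $\varphi$ is nondecreasing, $\varphi(0)=0$ and $\mathbb E\varphi(T)<\infty$, then

$$\mathbb E[(r_T-\bar a)\varphi(T)]=\mathbb E\Big[\sum_{j=1}^{A-1}\big(\varphi(Q+j)-\varphi(Q)\big)+\delta\big(\varphi(Q+A)-\varphi(Q)\big)\Big]. \tag{3}$$

This is at most $\mathcal B(\varphi)$ if $\varphi$ is also subadditive. Moreover,

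$$\mathbb EQ=Q_{\min}+\mathbb E[(1-r_T)T]/\delta. \tag{4}$$

*Proof:* The queue after transmission has the law of $Q$. Hence $r_k\Pr\{T=k\}=\Pr\{T\ge k\}-\Pr\{Q\ge k\}$, which is (2). Summing over $k$ gives $\mathbb Er_T=\bar a$ and

$$\mathbb E[r_T\varphi(T)]=\mathbb E\sum_{j=1}^A\varphi(Q+j). \tag{5}$$

Subtract $\bar a\,\mathbb E\varphi(Q+A)$ and use $\mathbb E[(A-\bar a)\varphi(Q)]=0$ to get (3). Subadditivity bounds $\varphi(Q+j)-\varphi(Q)$ by $\varphi(j)$. Finally, $\varphi(k)=k$ gives $\mathbb E[(r_T-\bar a)T]=v$, which rearranges to (4). ∎

By (4), $D_{\min}$ is the delay of the policy that always transmits.

## IV. Delay and Power Tradeoff

In this section, we bound the optimal cost by quantities that we can later approximate.

### A. The Marginal Cost of a Packet

Let $Z=\beta P_{h[n]}$. For $p\ge0$, define

$$\Psi(p)=\mathbb E(p-Z)^+=\max_{0\le r\le1}\{rp-c(r)\},\qquad H(p)=\Psi(p)-\bar ap .$$

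Let $G=J^*-Q_{\min}$. By (4) and Jensen's inequality,

$$G\ge c(\bar a)>0. \tag{6}$$

**Lemma 2.** There is a function $u(k)=k/\delta+\tilde u(k)$, $k\ge0$, with the following properties.

(a) $\tilde u$ is bounded, nondecreasing and subadditive, and $\tilde u(0)=0$.

(b) Every admissible policy satisfies

$$J=J^*+\mathbb Ee_T,\qquad e_k:=H(u(k))-\big[(r_k-\bar a)u(k)-c(r_k)\big]\ge0. \tag{7}$$

The nondecreasing rates $r_k^*=\Pr\{Z<u(k)\}$ make every $e_k$ zero and are optimal.

(c) $k-G\le H(u(k))\le k$ for all $k\ge0$.

(d) $\mathcal B(\tilde u)\le G$. Equivalently, $\mathcal B(u)\le J^*+\bar a$.

*Proof:* See Appendix A. ∎

Thus $u(k)$ is the highest price worth paying for a transmission at backlog $k$. The loss $e_k$ is the gap at $u(k)$ between the convex function $H$ and the line associated with the rate actually used.

### B. An Explicit Lower Bound

Let $r^\circ=\max\{r\le1:c(r)\le2G\}$. By (6), $r^\circ>\bar a$. To each rate $r\in[r^\circ,1]$ we attach the line with slope and intercept

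$$\sigma(r)=\frac{1-r}{\delta(r-\bar a)},\qquad \iota(r)=\frac{(c(r)-2G)^+}{r-\bar a}.$$

Their lower envelope is $\omega(y)=\min_{r^\circ\le r\le1}\{\sigma(r)y+\iota(r)\}$, and $\omega(0)=0$.

**Lemma 3.** We have $\omega(k)\le4\tilde u(k)$ for all $k\ge1$. Hence $\mathcal B(\omega)\le4G$.

*Proof:* If $r^\circ=1$, then $\omega=0$. Otherwise $c(r^\circ)=2G$. Put $d^\circ=r^\circ-\bar a$ and $k^\circ=2G\delta/(1-r^\circ)$, so that $\sigma(r^\circ)k^\circ=2G/d^\circ$. By Lemma 2(c), the rate $r=r_k^*$ satisfies

$$(r-\bar a)\tilde u(k)\ge k(1-r)/\delta+c(r)-G .$$

First let $k\ge k^\circ$. We claim that

$$\tilde u(k)\ge\max\{\omega(k)/2,\ G/d^\circ\}.$$

If $r\le r^\circ$, then $d^\circ\tilde u(k)\ge k(1-r^\circ)/(2\delta)$. So $\tilde u(k)\ge\sigma(r^\circ)k/2$, which gives both bounds.

If $r>r^\circ$, then $\tilde u(k)\ge\sigma(r)k+(c(r)-G)/(r-\bar a)\ge\omega(k)$. The quotient is nondecreasing in $r$, because $c$ is convex and $c(\bar a)\le G$. It is therefore at least $G/d^\circ$, and the claim follows.

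Now let $k<k^\circ$, and put $m=\lceil k^\circ/k\rceil\le2k^\circ/k$. Subadditivity gives

$$\tilde u(k)\ge\frac{\tilde u(mk)}m\ge\frac{Gk}{2k^\circ d^\circ}=\frac{\sigma(r^\circ)k}4\ge\frac{\omega(k)}4 .$$

Lemma 2(d) gives the last assertion. ∎

## V. Performance of Interval-Based Policies

We give one construction for few intervals and another for many. We then show that together they are optimal in order.

### A. Few Intervals

Any $L$ of the lines above define a policy.

**Lemma 4.** Let $S\subset[r^\circ,1]$ be a nonempty set of at most $L$ rates, and let $\alpha,\rho\ge1$. Put $\varphi(0)=0$ and $\varphi(k)=\min_{r\in S}\{\sigma(r)k/\rho+\iota(r)/\alpha\}$ for $k\ge1$. Then some admissible $L$-interval policy satisfies

$$\frac{\mathbb EQ-Q_{\min}}\rho+\frac{(\beta P-2G)^+}\alpha\le\mathcal B(\varphi). \tag{8}$$

*Proof:* Let $r_k$ be the largest minimizer. It is nondecreasing in $k$ because $\sigma$ is strictly decreasing, and it is at least $r^\circ>\bar a$. By construction,

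$$(r_k-\bar a)\varphi(k)=\frac{k(1-r_k)}{\delta\rho}+\frac{(c(r_k)-2G)^+}\alpha .$$

The function $\varphi$ is nondecreasing, and it is subadditive because $\varphi(k)/k$ is nonincreasing. Take expectations and apply Lemma 1 and Jensen's inequality. ∎

The right side of (8) involves only backlogs up to $M$, however long the queue may be. It remains to choose the lines.

If $r^\circ=1$, the set $S=\{1\}$ gives $\varphi=0$, and the upper bounds of Theorems 1 and 5 below follow at once. So suppose $r^\circ<1$. On $[1,M]$, the function $\omega$ is then positive, continuous and nondecreasing, and $\omega(y)/y$ is nonincreasing. The monotone functions

$$\xi_1(y)=\ln\frac{\omega(M)}{\omega(y)},\qquad \xi_2(y)=\ln\frac{y\,\omega(1)}{\omega(y)}$$

have ranges $[0,\Lambda_1]$ and $[0,\Lambda_2]$, where $\Lambda_1+\Lambda_2=\ln M$.

Fix $i\in\{1,2\}$ and a *level* $z\in[0,\Lambda_i]$. Let $y$ be the largest solution of $\xi_i(y)=z$ if $i=1$, and the smallest if $i=2$. Choose a line, with slope $\sigma$ and intercept $\iota$, that attains $\omega(y)$. For every $k\in[1,M]$ with $\xi_i(k)\ge z$,

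$$\sigma k+\iota\le e^{\xi_i(k)-z}\omega(k),\qquad\text{and}\qquad\begin{cases}\sigma k\le\omega(k),&i=1,\\ \iota\le\omega(k),&i=2.\end{cases} \tag{9}$$

Indeed, for $i=1$ we have $k\le y$, so $\sigma k+\iota\le\omega(y)$ and $\sigma k\le k\omega(y)/y\le\omega(k)$. For $i=2$ we have $k\ge y$, so $\sigma k+\iota\le k\omega(y)/y$ and $\iota\le\omega(y)\le\omega(k)$.

**Theorem 1.** With $x$ as in (1), every system satisfies

$$\frac{J_L}{J^*}\le\frac{J_L-Q_{\min}}{J^*-Q_{\min}}\le2+4\min\Big\{M^{1/(2L)},\ \frac{e^{x+2}}{\min\{L,x+1\}}\Big\}.$$

If $A$ takes at most $L$ different nonzero values, both ratios are at most $10$.

*Proof:* Take $\alpha=\rho=1$ in Lemma 4, so that $J_L-Q_{\min}\le2G+\mathcal B(\varphi)$. By Lemma 3, it suffices to bound $\mathcal B(\varphi)/\mathcal B(\omega)$.

Choose $i$ with $\Lambda_i\le\frac12\ln M$. By (9), the levels $j\Lambda_i/L$, $0\le j<L$, give $\varphi\le M^{1/(2L)}\omega$ on $\{1,\dots,M\}$. This proves the first bound.

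For the second bound we shift the levels at random. Note that $\Lambda_i\le L(x+1)$. Put $s=\min\{L,x+1\}$ and $\Delta=x+1+s/L$, so that $s\le\Delta\le x+2$. Let $U$ be uniform on $[0,s]$, and use those levels $(j\Delta-U)^+$, $0\le j<L$, that lie in $[0,\Lambda_i]$.

Fix $k\in\{1,\dots,M\}$. Almost surely $\xi_i(k)+U<L\Delta$, so some level lies at or below $\xi_i(k)$, at distance at most $(\xi_i(k)+U)\bmod\Delta$. This remainder has density at most $1/s$ on $[0,\Delta)$. By (9), $\mathbb E_U\varphi(k)\le e^{\Delta}\omega(k)/s$. Since $\mathcal B$ is linear, some value of $U$ gives $\mathcal B(\varphi)\le e^{x+2}\mathcal B(\omega)/s$.

For the last assertion, choose lines attaining $\omega$ at the nonzero values of $A$. Then $\varphi(j)\le\omega(A)$ and $\omega(j)\ge j\omega(A)/A$ for $1\le j\le A$. Hence $\mathcal B(\varphi)\le2\mathcal B(\omega)$. ∎

Large bursts of one size are therefore harmless up to a constant factor. A large loss requires bursts on several scales.

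On each linear piece of $c$ within $[r^\circ,1]$, the expression $\sigma(r)y+\iota(r)$ is monotone in $r$. So the rates can be chosen among $r^\circ$, $1$ and the breakpoints of $c$, and only the first interval may need randomization. We do not claim Theorem 1 for purely deterministic thresholds.

### B. Many Intervals

To get a ratio close to one, we round the optimal rates and measure the loss by (7).

**Theorem 2.** For every system and every integer $N\ge12$, there is an admissible policy with deterministic thresholds and at most $84N\ln(2+M/N)$ intervals such that

$$J\le(1+136/N^2)J^*.$$

*Proof:* See Appendix B. ∎

The construction spends order $N$ intervals on each doubling of the backlog between $\max\{N,2J^*\}$ and $M$. All smaller and all larger backlogs together need only order $N$ more.

### C. Lower Bounds

**Theorem 3.** (a) For all $L\ge1$, $R(L,1)\ge1+1/(3200N^2)$, where $N=32(L+1)$.

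(b) Let $M\ge256L$ and $L<W\le2L+1$, and put $\rho=(M/(16L))^{1/(2(W-1))}$. Then, even if only $W$-state channels are allowed,

$$R(L,M)\ge1+\frac{W-L}{208\,W}\cdot\frac{(\rho-1)^2}\rho .$$

*Proof:* See Appendix C. ∎

In particular, three channel states already force a ratio of order $M^{1/4}$ on two intervals.

### D. The Worst-Case Ratio

**Theorem 4.** For all integers $L,M\ge1$, we have $R(L,M)-1\asymp F(L,M)$, with $F$ given by (1).

*Proof:* We begin with the upper bound. Let $\epsilon_0>0$ be a small absolute constant. Theorem 1 covers $x\ge\epsilon_0/24$.

For smaller $x$, put $\Lambda=\ln(2+M/L)$, $N=\lfloor\epsilon_0L/\Lambda\rfloor\ge12$ and $t=L/N\ge\Lambda/\epsilon_0$. The policy of Theorem 2 has at most

$$84N(\Lambda+\ln t)\le84L\big(\epsilon_0+t^{-1}\ln t\big)$$

intervals. Since $t\ge(\ln2)/\epsilon_0$, this is at most $L$ when $\epsilon_0$ is small enough. Since $N\ge\epsilon_0/(4x)$, the relative loss is $O(x^2)$.

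We turn to the lower bound. If $M<256L$, then $x<3/L$ and $F=O(L^{-2})$. Theorem 3(a) suffices, because $R(L,M)\ge R(L,1)$.

Otherwise put $x'=\ln(M/(16L))/(2L)$, so that $\max\{x/3,x-2\}\le x'\le x$. In Theorem 3(b) we have $\ln\rho=Lx'/(W-1)$.

If $x\le1$, take $W=2L+1$. Then $(W-L)/W\ge1/2$ and $(\rho-1)^2/\rho\ge(\ln\rho)^2\ge x^2/36$.

If $x>1$, take $W=L+1+\lfloor L/x\rfloor$. Then

$$\frac{W-L}W\ge\frac1{3\min\{L,x\}},\qquad \ln\rho\ge\max\{x'/2,\ x'-1\}\ge\max\{1/6,\ x-3\}.$$

Hence $(\rho-1)^2/\rho\ge(1-e^{-1/6})^2e^{x-3}$. ∎

**Corollary 1.** For $0<\varepsilon\le1$, the least $L$ with $R(L,M)\le1+\varepsilon$ satisfies

$$L\asymp\varepsilon^{-1/2}\ln(2+M\sqrt\varepsilon).$$

*Proof:* For sufficiency, take $N=\lceil12/\sqrt\varepsilon\rceil$ in Theorem 2. For necessity, $F$ is always at least a constant times $x^2$, so Theorem 4 gives $x\le C\sqrt\varepsilon$ for an absolute constant $C$. With $t=L\sqrt\varepsilon$, this yields $2Ct\ge\ln(2+M\sqrt\varepsilon/t)\ge\ln(2+M\sqrt\varepsilon)-t$. ∎

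### E. Separate Constraints on Delay and Power

The problem in [1] is posed with a power constraint. The next theorem shows that the loss can be moved between delay and power, but that the product of the two factors cannot be reduced in order.

**Theorem 5.** Let $\alpha,\rho\ge1$.

(a) Suppose $\alpha\rho\ge M^{1/L}$. For every traffic law, every channel and every admissible policy with delay $D^{\rm ref}$ and power $P^{\rm ref}$, some admissible $L$-interval policy has

$$D-D_{\min}\le16\rho\,(D^{\rm ref}-D_{\min}),\qquad P\le20\alpha P^{\rm ref}.$$

In particular, $D\le16\rho D^{\rm ref}$.

(b) Suppose $\alpha\rho\le M^{1/L}/(25(L+1))^2$. There are a traffic law, an $(L+1)$-state channel and an admissible reference policy for which no admissible $L$-interval policy has both $D\le\rho D^{\rm ref}$ and $P\le\alpha P^{\rm ref}$.

*Proof:* See Appendix D. ∎

For example, two intervals can incur order $\sqrt M$ times the optimal delay even when given any fixed multiple of the power budget. With twenty times the budget, they incur no more than this order.

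## VI. Conclusion

For a fixed-rate link with i.i.d. bursty arrivals and i.i.d. fading, we determined the worst-case loss from sharing channel thresholds across $L$ queue intervals, up to absolute constants. The number of intervals needed for a given accuracy in the weighted cost grows logarithmically with the largest burst. It can be bounded independently of the load and of the number of channel states. The constants have not been optimized, and our guarantees do not compare delays at exactly equal power. Sharp constants and correlated arrivals are natural next steps.

## Appendix A: The Proof of Lemma 2

We use only that $0\le Z\le Z_{\max}<\infty$. Let $u^{(0)}=0$ and $u^{(n+1)}(0)=0$, and for $k\ge1$ let

$$u^{(n+1)}(k)=1+\mathbb E\,\mathrm{med}\big(u^{(n)}(k+A-1),\ Z,\ u^{(n)}(k+A)\big),$$

where med is the median and $Z$ is independent of $A$.

The median is nondecreasing in each argument and is at most the larger of its first two arguments. By induction, $u^{(n)}(k)$ is nondecreasing in both $n$ and $k$, and is at most $Z_{\max}+k/\delta$.

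Raising each argument of a median by at most $y\ge0$ raises the median by at most $y$. So if $u^{(n)}$ is subadditive, then for $k\ge1$,

$$u^{(n+1)}(k+j)-u^{(n+1)}(k)\le u^{(n)}(j)\le u^{(n+1)}(j).$$

Hence the limit $u$ is nondecreasing and subadditive.

Put $\Phi(p)=p-\Psi(p)=\mathbb E\min\{p,Z\}$, which is nondecreasing and subadditive. For $y\le y'$ we have $\mathrm{med}(y,Z,y')=\min\{y',Z\}+(y-Z)^+$. Therefore

$$u(k)=1+\mathbb E\big[\Phi(u(k+A))+\Psi(u(k+A-1))\big],\qquad k\ge1. \tag{10}$$

*Part (a).* Since $\Phi(u(k+A))\ge\Phi(u(k))$, equation (10) gives

$$\Psi(u(k))\ge1+\mathbb E\Psi(u(k+A-1)).$$

A random walk with steps $A-1$ goes from $k$ to $k-1$ in mean time $1/\delta$. Optional stopping for nonnegative supermartingales gives $\Psi(u(k))\ge\Psi(u(k-1))+1/\delta$. As $\Psi$ is 1-Lipschitz, $u(k)-u(k-1)\ge1/\delta$. Thus $\tilde u$ is nondecreasing. Its other properties follow from those of $u$.

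*Part (b).* Consider

$$g=k+\mathbb E\Big[\sum_{j=1}^Au(k+j)-\Psi(u(k+A))\Big]. \tag{11}$$

By (10), the right side has the same value at $k$ and $k-1$, so $g$ does not depend on $k\ge0$. Substitute $k=Q$, average, and use (5):

$$g=\mathbb EQ+\mathbb E[r_Tu(T)-\Psi(u(T))].$$

Hence $J=g+\mathbb Ee_T$, with $e_k\ge0$. The rates $r^*_k$ make $e_k$ zero. They equal one for large $k$, so they are admissible. Thus $g=J^*$.

*Part (c).* Rearranging (11) gives

$$H(u(k))-k+J^*=\mathbb E\Big[\sum_{j=1}^{A-1}\big(u(k+j)-u(k)\big)+\Phi(u(k+A))-\Phi(u(k))\Big]. \tag{12}$$

By subadditivity, the right side is at most its value at $k=0$, which is $J^*$. Since $u(k+j)-u(k)\ge j/\delta$, it is at least $Q_{\min}$.

*Part (d).* In (12) take $k=0$, and use $\Phi(u(A))=\delta u(A)-H(u(A))\ge\delta u(A)-A$. This gives $J^*\ge\mathcal B(u)-\bar a=\mathcal B(\tilde u)+Q_{\min}$. ∎

## Appendix B: The Proof of Theorem 2

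Lemma 2(c) and the definition of $H$ give

$$(r-\bar a)u(k)\le k+c(r)\quad\text{for all } r,k,\qquad (r_k^*-\bar a)u(k)\ge k/2\quad\text{for }k\ge2J^*. \tag{13}$$

**1) Construction.** Let $k_0=\max\{N,\lceil2J^*\rceil\}$ and $k_i=2^ik_0$. Let $K=k_{i_0}$ be the first of these numbers that is at least $M$. Put $i_1=i_0+1+\lceil2\log_2N\rceil$. Define the blocks $I_0=(N,k_0]$ and $I_i=(k_{i-1},k_i]$ for $1\le i\le i_1$, and set

$$N_i=\Big\lceil N\min\big\{1,\sqrt{2K/k_i}\big\}\Big\rceil .$$

For $k\le N$ use the rate $r_k^*$. For $k>k_{i_1}$ use $r^*_{k_{i_1}}$.

Now consider a block $I_i$. On $[0,u(k_i)]$, the convex function $H$ lies between $-c(\bar a)\ge-J^*$ and $k_i$. Its graph therefore fits in a rectangle of width $u(k_i)$ and height $2k_i$. Rescale this rectangle to the unit square, where the graph has length at most $3$.

Each $k\in I_i$ gives the point $(u(k),H(u(k)))$ and the supporting line $p\mapsto(r_k^*-\bar a)p-c(r_k^*)$ at that point. In the rescaled picture, add the arc length up to the point to the inclination angle of the line. This sum is nondecreasing in $k$ and varies by less than $3+\pi<7$. Cut $I_i$ into at most $7N_i$ intervals, on each of which the sum varies by at most $1/N_i$. On each interval use the rate $r^*_{k'}$ of one of its members $k'$.

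The direction of the chord between the points of $k$ and $k'$ lies between the directions of their supporting lines. So the distance from the point of $k$ to the line of $k'$ is at most the arc length between the points times the angle between the lines. This product is at most $1/(4N_i^2)$. The vertical distance is larger by a factor of at most one plus the absolute value of the slope. Undoing the scaling gives

$$e_k\le\frac{2k_i+|r_k-\bar a|\,u(k_i)}{4N_i^2},\qquad k\in I_i. \tag{14}$$

The resulting rates are nondecreasing and need no randomization. By (13) they exceed $\bar a$ for $k>k_0$, so the policy is admissible and all its moments are finite.

We have $\sum_iN_i\le N(i_0+2)+4N$ and $i_0\le1+\log_2(2+M/N)$. The number of intervals is therefore at most

$$N+1+7N(i_0+6)\le84N\ln(2+M/N).$$

**2) Loss for $k\le k_0$.** There is no loss for $k\le N$. If $I_0$ is nonempty, then $k_0\le4J^*$. Since $\mathbb Er_T=\bar a$, inequality (13) gives

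$$u(k_0)\,\mathbb E|r_T-\bar a|=2u(k_0)\,\mathbb E(r_T-\bar a)^+\le2k_0+2\beta P .$$

By (14), $\mathbb E[e_T;T\le k_0]\le(4k_0+2\beta P)/(4N^2)\le5J/N^2$.

**3) Loss for $k_0<k\le2K$.** Here $N_i=N$, $r_k>\bar a$ and $k_i<2k$. By (13) and (14), $e_k\le(6k+c(r_k))/(4N^2)$. Also $\mathbb E[T;T\ge2]\le2\mathbb E(T-1)^+\le2\mathbb EQ$. This range therefore contributes at most $3J/N^2$.

**4) Loss for $k>2K$.** Write $d_k=r_k-\bar a$. By (13) and monotonicity, $K\le2d_ku(K)$ for all $k>K$. We claim that

$$e_k\le\frac{10\,u(K)}{K^2N^2}\,d_k(k-K)^2,\qquad k>2K. \tag{15}$$

If $k\in I_i$, subadditivity gives $u(k_i)\le(k_i/K)u(K)$. So the numerator in (14) is at most $5d_ku(K)k_i/K$. Now (15) follows from $N_i^{-2}\le k_i/(2KN^2)$ and $k_i\le4(k-K)$.

If $k>k_{i_1}$, the line in use is increasing and is nonnegative at $u(k_{i_1})$. Hence $e_k\le H(u(k))\le k$. Since $k\ge2N^2K$, we have $k\le k^2/(2N^2K)\le d_ku(K)k^2/(N^2K^2)$, and (15) follows again.

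Apply (3) to $\varphi(k)=((k-K)^+)^2$. For $j\le M\le K$ we have $\varphi(Q+j)-\varphi(Q)\le2jQ$. Thus

$$\mathbb E\big[d_T((T-K)^+)^2\big]\le2v\,\mathbb EQ .$$

Subadditivity also gives $u(j)\ge ju(K)/(2K)$ for $j\le K$. By Lemma 2(d),

$$\frac{v\,u(K)}{2K}\le\mathcal B(u)\le J^*+\bar a\le\frac{3K}2 .$$

Together with (15), these two bounds give $\mathbb E[e_T;T>2K]\le60\,\mathbb EQ/N^2$.

Adding the three ranges in (7) gives $J-J^*\le68J/N^2$. For $N\ge12$, this implies $J\le(1+136/N^2)J^*$. ∎

## Appendix C: The Proof of Theorem 3

**1) Proof of (a).** Take Bernoulli arrivals with $\bar a=1/2$. Let $Z$ be zero with probability $1/2$, and otherwise uniform on $[0,N^3/2]$. Appendix A applies to this law. Rounding $Z$ up to a positive multiple of a small number gives a finite-state channel, and changes every policy's cost by at most that number. So it suffices to treat this law. Here

$$c(r)=\frac{N^3}2\big((r-\tfrac12)^+\big)^2,\qquad H(p)=\frac{p^2}{2N^3}\quad\text{for }0\le p\le N^3/2,$$

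and $H$ is increasing. The constant rate $\frac12+\frac1N$ has $\mathbb ET=N/4$ by (3), and weighted power at most $N/2$. Hence $J^*\le N$.

We first show that the values $u(k)$ are well separated. For $k\le8N$, Lemma 2(c) gives $u(k)\le4N^2$, and on $[0,4N^2]$ the slope of $\Psi$ is at most $\frac12+\frac4N$. Equation (10) reads

$$\Psi(u(k))-\Psi(u(k-1))=2+\Phi(u(k+1))-\Phi(u(k)).$$

With $\Delta_k=u(k)-u(k-1)$, this gives $\Delta_k\ge2+(1-16/N)\Delta_{k+1}$ for $1\le k<8N$. Iterating $3N$ times yields

$$\Delta_k\ge N/10,\qquad1\le k\le5N. \tag{16}$$

Take an admissible policy with at most $L$ rates. We may assume $J\le2N$, since otherwise $J-J^*\ge N$. Then $\Pr\{T\le5N\}\ge1/2$ by Markov's inequality.

Let $\pi_k=\Pr\{Q=k\}$. Equation (2) gives $\pi_{k-1}-\pi_k=4(r_k-\frac12)\Pr\{T=k\}$. Summing over $k>j$,

$$\pi_j\le4\,\mathbb E(r_T-\tfrac12)^+\le4\sqrt{2J/N^3}\le8/N .$$

So every value of $T$ has probability at most $8/N$.

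Put $p_k=N^3(r_k-\frac12)^+$, which takes at most $L$ values for $k\ge1$. For $1\le k\le5N$, the formulas for $c$ and $H$ give

$$e_k\ge(u(k)-p_k)^2/(2N^3).$$

By (16), $|u(k)-p_k|<N/20$ for at most $L$ of these $k$. Those backlogs and $k=0$ have total probability at most $8(L+1)/N=1/4$. Thus $e_T\ge1/(800N)$ with probability at least $1/4$. By (7), $J-J^*\ge1/(3200N)$, and (a) follows from $J^*\le N$.

**2) A family with rare bursts.** Given $\alpha,\rho>1$ and $W$, put $\mu_0=k_0=0$ and

$$\mu_i=\rho^{\,i-W},\qquad k_i=M(\alpha\rho)^{\,i-W},\qquad1\le i\le W.$$

The points $(\mu_i,k_i)$ lie on the strictly convex curve $r\mapsto Mr^{1+\ln\alpha/\ln\rho}$. Let $c$ be their piecewise linear interpolation. With $\beta=1$, this is the function $c$ of a $W$-state channel, whose powers are the slopes and whose probabilities are the differences $\mu_i-\mu_{i-1}$.

For integers $k\in(k_{i-1},k_i]$ put $b_k=\mu_i/k_i^2$, and put $b_k=0$ for $k>M$. This sequence is nonincreasing. So $\Pr\{A\ge k\}=\tau b_k$ defines a traffic law for small $\tau>0$. We let $\tau\to0$ with everything else fixed.

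By (2),

$$r_k\Pr\{T=k\}=\tau b_k\Pr\{Q=0\}+\Pr\{1\le Q<k\le Q+A\}.$$

Hence every admissible policy satisfies

$$r_k\Pr\{T=k\}\ge(1-\mathbb EQ)\,\tau b_k. \tag{17}$$

For a fixed policy with $\inf_{k\ge1}r_k>0$, the identity $\mathbb E[(r_T-\bar a)T]=v$ gives $\mathbb ET=O(\tau)$. Also $\sum_kk\Pr\{1\le Q<k\le Q+A\}\le\bar a(M+1)\mathbb EQ=O(\tau^2)$. Such a policy therefore has

$$\mathbb ET\le\tau\sum_kb_k\frac k{r_k}+O(\tau^2),\qquad P\le\tau\sum_kb_k\frac{c(r_k)}{r_k}+O(\tau^2). \tag{18}$$

**3) Proof of (b).** Take $\alpha=\rho$, with $\rho$ as in the statement. Then $k_i=M\mu_i^2$ and $k_1=16L$. Put $\kappa=1-1/\rho$. Since $\ln\rho\ge1/(2L)$, we have $\kappa\ge1/(4L)$. Thus $\kappa k_1\ge4$ and $W\kappa\ge1/4$.

Define

$$\ell_i(k)=\frac{k+k_i}{\mu_i}=\frac k{\mu_i}+M\mu_i,\qquad \Sigma=\sum_kb_k\min_i\ell_i(k).$$

By (18), $J^*+\bar a\le\tau\Sigma+O(\tau^2)$. On $(k_{i-1},k_i]$ we have $b_k\ell_i(k)\le2/k_i$. This block contains at most $k_1$ integers if $i=1$, and at most $2\kappa k_i+1\le\frac94\kappa k_i$ otherwise. Hence

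$$\Sigma\le2+\tfrac92W\kappa\le13W\kappa .$$

The policy that always transmits has cost $O(\tau)$. So in bounding $J_L$ we need only consider policies with $\mathbb EQ=O(\tau)$. For these, (17) gives $r_k>0$ for $1\le k\le M$, and

$$J+\bar a\ge(\tau-O(\tau^2))\sum_{k\le M}b_k\frac{k+c(r_k)}{r_k}. \tag{19}$$

For $r\in[\mu_j,\mu_{j+1}]$ with $j\ge1$, the line $(k+c(r))/r$ is a convex combination of $\ell_j$ and $\ell_{j+1}$, with weights independent of $k$. For $r<\mu_1$ it lies above $\ell_1$, and we give it weight one on index $1$. Each rate gives weight greater than $1/2$ to at most one index. So at least $W-L$ indices receive weight at most $1/2$ from every rate of the policy.

Fix such an index $i$, and let $(1-\kappa/2)k_i\le k\le k_i$. Whenever the neighbouring indices exist,

$$\ell_{i+1}(k)-\ell_i(k)=\frac{\kappa(\rho k_i-k)}{\mu_i},\qquad \ell_{i-1}(k)-\ell_i(k)=\frac{\kappa(\rho k-k_i)}{\mu_i}.$$

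Both are at least $\rho\kappa^2k_i/(2\mu_i)$. As $\ell_j(k)$ is convex in $j$, the same bound holds for $\ell_j(k)-\ell_i(k)$ for every $j\ne i$. Consequently,

$$\frac{k+c(r_k)}{r_k}-\min_j\ell_j(k)\ge\frac{\rho\kappa^2k_i}{4\mu_i}.$$

This window lies in $(k_{i-1},k_i]$ and contains at least $\kappa k_i/4$ integers. The sum in (19) is thus at least $\Sigma+(W-L)\rho\kappa^3/16$.

Finally, $J_L/J^*\ge(J_L+\bar a)/(J^*+\bar a)$. Letting $\tau\to0$ gives

$$R(L,M)\ge1+\frac{(W-L)\rho\kappa^2}{208W},$$

and $\rho\kappa^2=(\rho-1)^2/\rho$. ∎

## Appendix D: The Proof of Theorem 5

**1) Proof of (a).** If $D^{\rm ref}=D_{\min}$, then by (4) the reference policy always transmits in steady state, and one interval suffices. Otherwise put $X=\bar a(D^{\rm ref}-D_{\min})$ and $\beta=X/P^{\rm ref}$. Then $G\le2X$.

Since $\Lambda_1+\Lambda_2=\ln M$, either $\Lambda_1\le L\ln\alpha$ or $\Lambda_2\le L\ln\rho$. For the corresponding $i$, use the levels $j\Lambda_i/L$, $0\le j<L$. By (9), each $k\in\{1,\dots,M\}$ has a chosen line with $\sigma k\le\rho\,\omega(k)$ and $\iota\le\alpha\,\omega(k)$.

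In Lemma 4 we therefore have $\mathcal B(\varphi)\le2\mathcal B(\omega)\le8G$. By (8),

$$\mathbb EQ-Q_{\min}\le16\rho X,\qquad \beta P\le(2+8\alpha)G\le20\alpha X .$$

**2) Proof of (b).** Use the family in part 2 of Appendix C with $W=L+1$. In place of $\alpha$ and $\rho$, take

$$\hat\alpha=25W\alpha,\qquad \hat\rho=M^{1/L}/\hat\alpha\ge25W\rho .$$

Then $k_1=1$. The reference policy uses rate $\mu_i$ on $(k_{i-1},k_i]$ and rate one beyond $M$. By (18), its mean backlog and its power are each at most $(W+o(1))\tau$.

Suppose that an admissible policy with at most $L$ rates has $D\le\rho D^{\rm ref}$ and $P\le\alpha P^{\rm ref}$. Since $\mathbb ET=\bar a(D+1)$ and $\rho\ge1$, it has $\mathbb EQ=O(\tau)$ and

$$\frac{\mathbb ET}{\hat\rho}+\frac P{\hat\alpha}\le\Big(\frac2{25}+o(1)\Big)\tau. \tag{20}$$

One of the $W$ cells $[2\mu_{i-1},2\mu_i)$ contains none of its rates. For this $i$, consider the integers $k\in(k_i/2,k_i]$. There are at least $k_i/3$ of them, and each has $b_k\ge\mu_i/k_i^2$.

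If $r_k<2\mu_{i-1}$, then $k/(\hat\rho r_k)\ge k_i/(4\mu_i)$.

If $r_k\ge2\mu_i$, then $i<W$. The slope of $c$ beyond $\mu_i$ is at least $k_{i+1}/\mu_{i+1}=\hat\alpha k_i/\mu_i$. Hence $c(r_k)/(\hat\alpha r_k)\ge k_i/(2\mu_i)$.

By (17), the left side of (20) is therefore at least $(1/12-o(1))\tau$. Since $1/12>2/25$, this is a contradiction for small $\tau$. ∎
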